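# Asymptotic Number of Labels in the Most Probable Assignment of Latent Variables with Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture model used for clustering is often given more components than the data require, and the result is often reported as the most probable assignment of labels. It has been argued that this assignment discards the redundant labels. The present paper determines how many labels it can use when the data come from $K^*$ components of the correct family. For one-parameter exponential families such as the Gaussian location, binomial and Poisson families, it eventually uses at most $2K^*-1$ labels, whatever the size of the learning model and the Dirichlet hyperparameter. This bound is attained. For Gaussian location mixtures we find the exact worst case in every dimension. In particular, the bound has no analogue in the plane: for every $K$, there is an open set of three-component mixtures on which a $K$-component model uses all of its labels.

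## 1 Introduction

The number $K^*$ of components behind a data set is rarely known, so a mixture model is usually fitted with some larger number $K$. The Bayes method then gives a distribution $p(Y^n|X^n)$ over the label assignments of the $n$ data. Yamazaki [1] showed that the redundancy raises the error of this distribution from the order $1/n$ to $\ln n/n$.

Section 6.1 of [1] turns to the peak of the distribution, the maximum a posteriori (MAP) assignment. It argues that the peak contains no redundant label, for any prior whose support includes the true parameters, and checks this for $K^*=1$. We ask how many labels the peak can actually use. Table 1 gives the answer for Gaussian components. The elimination is confirmed for $K^*=1$ and can fail for every $K^*\ge2$. The results of [1] on the error function are not affected.

**Table 1.** The largest asymptotic number of labels in the MAP assignment, for Gaussian location mixtures with $K\ge 2K^*-1$.

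| Dimension | $K^*=1$ | $K^*=2$ | $K^*\ge3$ |
|---|---|---|---|
| $M=1$ | $1$ | $3$ | $2K^*-1$ |
| $M\ge2$ | $1$ | $3$ | $K$ |

It has long been known that maximizing over the labels biases the parameter estimates [2]. The related integrated completed likelihood (ICL) criterion [3] need not select $K^*$ even for a correct model [4]. The closest work is that of Rajkowski [5] on the MAP partition with Gaussian components. For bounded data, he identified the limiting optimization problem. He obtained arbitrarily many clusters under misspecification, and gave a correctly specified two-component example in which one cluster beats the natural two.

For Gaussian components, the limiting problem is entropy-constrained quantization [6]. György, Linder, Chou and Betts [7] proved that the optimal quantizer is finite for tails lighter than Gaussian and infinite for heavier tails. Our mixtures have the borderline tail. To our knowledge, no earlier work bounds the number of labels in terms of $K^*$, or shows that such a bound can fail to exist for a correct location mixture.

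The present paper makes three contributions:

1. For one-parameter exponential families, the MAP assignment eventually has at most $2K^*-1$ labels.
2. For every $K^*$, this number is attained by Gaussian and by binomial mixtures.
3. For Gaussian mixtures, the bound remains true in any dimension when the true means are collinear. Three non-collinear means can already produce any number of labels.

Section 2 defines the model and the assignment. Section 3 reduces the problem to a deterministic one, and Section 4 states the main results. Section 5 discusses the origin of the extra labels, and Section 6 concludes. All proofs are in the appendices.

## 2 The Mixture Model and the Most Probable Assignment

Let $\nu$ be a probability measure on $R^M$. The components have the densities
$$f(x|b)=\exp\{b\cdot x-\Lambda(b)\},\qquad \Lambda(b)=\ln\int e^{b\cdot x}d\nu(x)$$
with respect to $\nu$. The learning model is $p(x,y|w)=a_yf(x|b_y)$ for $y\in\{1,\dots,K\}$, where $w=(a_k,b_k)_{k\le K}$ and $a$ is a probability vector. The data $X^n=(x_1,\dots,x_n)$ are drawn independently from
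$$q(x)=\sum_{j=1}^{K^*}a_j^*f(x|b_j^*),$$
where the $a_j^*$ are positive and the $b_j^*$ are distinct. We also write $q$ for the corresponding measure, and $E$ for expectation under it.

**Example 1.** For $\nu=N(0,I)$, the component is $N(b,I)$. We call this the Gaussian case. The binomial and Poisson families, in their natural parameters, are examples with $M=1$.

For a prior $\pi$, the probability $p(Y^n|X^n)$ is proportional to
$$Z(X^n,Y^n)=\int\prod_{i=1}^n a_{y_i}f(x_i|b_{y_i})\,\pi(w)\,dw .$$
Let $\bar Y^n$ be any maximizer of $Z(X^n,\cdot)$, and let $\bar K_n$ be the number of distinct labels in $\bar Y^n$.

## 3 Asymptotic Analysis of the Assignment

### 3.1 Conditions for the Analysis

We assume the following throughout.

**(B1)** $\Lambda$ is finite on $R^M$, and $\nu$ is not concentrated on a hyperplane.

**(B2)** Under the prior, $a$ is symmetric Dirichlet with hyperparameter $\eta>0$. Independently, $(b_1,\dots,b_K)$ has a density on $W_b^K$ that lies between two positive constants. The set $W_b\subset R^M$ is compact and convex, with nonempty interior.

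Compact support is also assumed in [1].

### 3.2 The Limiting Problem

Define
$$L(w)=E\Big[\ln\max_k a_kf(x|b_k)\Big].$$
A parameter is *optimal* if it maximizes $L$ subject to $b_k\in W_b$ for all $k$. Its *size* is the number of positive $a_k$.

**Theorem 2.** *There is $\delta>0$ such that, almost surely, the following holds for all large $n$. Every label that appears in $\bar Y^n$ is assigned to at least $\delta n$ data, and $\bar K_n$ is the size of some optimal parameter.*

The proof is in Appendix A. This is a variant of Propositions 2 and 3 of [5]. We prove it because we need the exact count for unbounded data.

The *cell* $I_k$ of $w$ is the set of $x$ at which $k$ is the smallest index maximizing $a_kf(x|b_k)$. Cells are convex and partition $R^M$. For every $w'$,
$$L(w')\ge\sum_k\int_{I_k}\ln\big(a'_kf(x|b'_k)\big)\,dq, \tag{1}$$
with equality at $w'=w$. Hence an optimal parameter satisfies $a_k=q(I_k)$, and its size is its number of nonempty cells.

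## 4 The Number of Labels

### 4.1 Upper Bound in One Dimension

**Theorem 3.** *Let $M=1$. Every optimal parameter has size at most $2K^*-1$. Hence, for any $K$ and $\eta$, almost surely $\bar K_n\le 2K^*-1$ for all large $n$.*

The idea is to cut $q$ at the quantiles given by the true mixing ratios. Order the components so that $b_1^*<\dots<b^*_{K^*}$. Put $A_0=0$ and $A_j=a_1^*+\dots+a_j^*$, and let $F$ be the distribution function of $q$.

**Lemma 4.** *Let $A_{j-1}\le u<v\le A_j$. Let $\mu$ be the part of $q$ between the quantile levels $u$ and $v$, that is, the law with distribution function*
$$F_\mu=\min\Big\{1,\max\Big\{0,\frac{F-u}{v-u}\Big\}\Big\}.$$
*If $\bar b$ maximizes $\int\ln f(x|b)\,d\mu$ over $W_b$, then*
$$\int\frac{f(x|b)}{f(x|\bar b)}\,d\mu\le1\qquad\text{for all }b\in W_b .$$

The proofs of Lemma 4 and Theorem 3 are in Appendix A. The inequality is Lindsay's gradient condition [8]: no mixture fits $\mu$ better than a single component does. Consequently, two adjacent cells cannot lie between the same two cuts.

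### 4.2 Exact Worst Case in the Gaussian Mixture

In the Gaussian case, $L$ attains its maximum even when the means range over all of $R^M$ (Lemma 9). We call $W_b$ *wide* if it contains the means of one such maximizer. For given $q$ and $K$, every sufficiently large ball is wide. Define
$$\kappa=\begin{cases}\min\{K,\,2K^*-1\}& M=1\text{ or }K^*\le2,\\ K& M\ge2\text{ and }K^*\ge3.\end{cases}$$

**Theorem 5.** *Consider the Gaussian case with a wide $W_b$ and any $\eta>0$.*

*(i) For every true model, almost surely $\bar K_n\le\kappa$ for all large $n$. The bound $2K^*-1$ holds in any dimension if the true means are collinear.*

*(ii) For every $M$, $K^*$ and $K$, there is a nonempty open set of true parameters $(a^*,b^*)$ for which almost surely $\bar K_n=\kappa$ for all large $n$.*

The proof is in Appendix B. The one-dimensional examples carry over to the binomial mixture, which is one of the models treated in [1].

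**Corollary 6.** *Let $K\ge2K^*-1$. For every sufficiently large number of trials, there are a binomial mixture with $K^*$ components and an interval $W_b$ containing its parameters such that almost surely $\bar K_n=2K^*-1$ for all large $n$.*

Extra labels do not require extreme parameters.

**Example 7.** Let $q=\frac12N(-1,1)+\frac12N(1,1)$, let $K\ge3$, and let $W_b$ be wide. Although $q$ is unimodal, almost surely $\bar K_n=3$ for all large $n$.

The corollary and the example are proved in Appendix C. The example is close to the one in Section 3.3 of [5], where one cluster is compared with two.

## 5 Discussion

### 5.1 Origin of the Extra Labels

The argument in [1] evaluates the complete-data likelihood at parameters that realize $q$. An assignment selected by maximization is not a typical sample of the labels, however, and its fitted parameters are biased.

In the Gaussian case this bias has a definite effect. If a true mean lies outside the convex hull of the fitted means, the fitted tail is too light in some direction, and one more label improves the fit (Lemma 11). On the line, a new heavy component can be placed so that its fitted mean is pulled inward. It then needs one label for itself and one for its outer tail, which explains the factor 2.

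In the plane, two light components can lie hidden under a heavy one. The region that the heavy component fits adequately then has a curved boundary, while its cell is a polygon. Additional sides of the polygon continue to improve the fit.

None of this depends on $\eta$. The phase transition of the parameter posterior described in [1] therefore has no counterpart in the set of optimal parameters.

### 5.2 A Fixed True Model

The planar mixtures in Theorem 5 depend on $K$. For a fixed true model, the benefit of additional labels eventually stops.

**Theorem 8.** *In the Gaussian case, with unrestricted means, there is $K_0=K_0(q)$ such that $\max_wL(w)$ has the same value for all $K\ge K_0$.*

The proof is in Appendix C. Theorem 5 shows that $K_0$ is unbounded over three-component mixtures in the plane.

### 5.3 Scope of the Results

Our statements concern $n\to\infty$ with $q$ and $K$ fixed. The extra clusters in the extremal constructions contain positive but very small fractions of the data, and we do not estimate the sample size at which they appear. Priors with unbounded support and components with unknown variances are not covered.

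## 6 Conclusions

The MAP assignment of a correct but redundant mixture model can use more labels than the true model has. For one-parameter families the excess is at most $K^*-1$, and this is sharp. For Gaussian mixtures in two or more dimensions, with at least three true components, the only general limit is the size of the learning model.

## Appendix A

This appendix proves Theorem 2, Lemma 4 and Theorem 3. The letters $c,C$ denote positive constants that may change from line to line.

### Proof of Theorem 2

**Proof:** Choose $c_0$ so that, on $W_b$, both $|\ln f(x|b)|$ and its Lipschitz constant in $b$ are at most $c_0(1+|x|)$. For a set $S$ of indices, let $m(S)$ be the average of $\prod_{i\in S}f(x_i|b)$ over $b\in W_b$. Put $S_k=\{i:y_i=k\}$ and $N_k=|S_k|$. By (B2), uniformly in $Y^n$,
$$\ln Z(X^n,Y^n)=\sum_k\{\ln\Gamma(N_k+\eta)+\ln m(S_k)\}-\ln\Gamma(n+K\eta)+O(1). \tag{2}$$

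First we exclude small clusters. By (B1) and the strong law, almost surely $\sum_{i\le n}e^{4c_0(1+|x_i|)}\le Cn$ for large $n$. Jensen's inequality then gives, for every $S$ with $|S|=N\ge1$,
$$2c_0\sum_{i\in S}(1+|x_i|)\le\frac N2\ln\frac{Cn}{N}.$$
Suppose that $S$ is a cluster with $N<n/K$. Merge it into a largest cluster $S'$, whose size is $N'\ge n/K$. We have
$$\frac{m(S\cup S')}{m(S)m(S')}\ge e^{-2c_0\sum_{i\in S}(1+|x_i|)},\qquad
\frac{\Gamma(N+N'+\eta)\Gamma(\eta)}{\Gamma(N+\eta)\Gamma(N'+\eta)}\ge\Big(\frac{n}{K(1+\eta)N}\Big)^N .$$
By (2), the merger increases $\ln Z$ by at least $N\{\frac12\ln(n/N)-C\}-C$. This is positive when $N<\delta n$ and $\delta$ is small enough, which proves the first assertion.

Next, let $\hat b$ maximize $\prod_{i\in S}f(x_i|b)$ on $W_b$. Restricting the average to $\hat b+(W_b-\hat b)/n$ shows that $\ln m(S)$ is within $O(\ln n)$ of the maximal log likelihood. With Stirling's formula, (2) becomes
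$$\ln Z(X^n,Y^n)=\max_w\sum_i\ln\big(a_{y_i}f(x_i|b_{y_i})\big)+O(\ln n),$$
uniformly in $Y^n$. Let $\hat w_n$ attain this maximum for $Y^n=\bar Y^n$, and let $L_n$ be the empirical version of $L$. Maximizing both sides over $Y^n$ yields
$$L_n(\hat w_n)\ge\max_w L_n(w)-O(\ln n/n).$$

The integrand of $L$ is continuous in $w$ on a compact set, and its absolute value is at most $\ln K+c_0(1+|x|)$. Thus $L_n\to L$ uniformly, almost surely, and every limit point of $\hat w_n$ is optimal. The weights of $\hat w_n$ are $N_k/n\in\{0\}\cup[\delta,1]$. Along any convergent subsequence, $\bar K_n$ therefore eventually equals the size of the limit. The second assertion follows by compactness. **(End of Proof)**

### Proof of Lemma 4

**Proof:** Let $F_b$ and $m(b)=\Lambda'(b)$ be the distribution function and the mean of the component $b$. Put $\beta=b_j^*$ and $D=\{x:0<F_\beta(x)<1\}$. Outside $D$, the functions $F_\mu$ and $F_b$ all coincide. On $D$, define
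$$k(x)=\int_{y\le x}(m(\beta)-y)\,dF_\beta(y)=\int_{y>x}(y-m(\beta))\,dF_\beta(y)>0 .$$
Write $\ell_b=f(\cdot|b)/f(\cdot|\beta)$, and let $E_\beta$ denote expectation over $y\sim F_\beta$. We claim that the following three ratios are nondecreasing on $D$.

(a) *The ratio $F_b/k$, for $b\ge\beta$.* It equals
$$\frac{E_\beta[\ell_b\mid y\le x]}{m(\beta)-E_\beta[y\mid y\le x]}.$$
The numerator is positive and nondecreasing, and the denominator is positive and nonincreasing.

(b) *The ratio $(F_b-1)/k$, for $b\le\beta$.* This follows from the same argument with $x$ reflected.

(c) *The ratio $(F_\beta-F_b)/k$, for any $b$.* For a real $\lambda$,
$$F_\beta(x)-F_b(x)-\lambda k(x)=\int_{y\le x}h\,dF_\beta,\qquad h(y)=1-\ell_b(y)-\lambda(m(\beta)-y).$$
The function $h$ is concave, so $\{h>0\}$ is an interval. Also $\int h\,dF_\beta=0$. Hence, once the left side is positive, it stays nonnegative as $x$ increases. Since $\lambda$ is arbitrary, the ratio is nondecreasing.

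Now we use the identity
$$\begin{aligned}F-u-(v-u)F_{\bar b}={}&\sum_{i<j}a_i^*(F_{b_i^*}-1)+(u-A_{j-1})(F_\beta-1)+(v-u)(F_\beta-F_{\bar b})\\&+(A_j-v)F_\beta+\sum_{i>j}a_i^*F_{b_i^*}.\end{aligned}$$
All coefficients are nonnegative, so the left side divided by $k$ is nondecreasing on $D$. Since $0<F_{\bar b}<1$ on $D$, the left side has the same sign there as $\Delta=F_\mu-F_{\bar b}$. Thus there is $x_0\in[-\infty,\infty]$ such that $\Delta\le0$ to the left of $x_0$ and $\Delta\ge0$ to its right.

We finish with the cut argument of Karlin and Novikoff [9]. Let $m_\mu$ be the mean of $\mu$. The first-order condition for $\bar b$ is
$$(b-\bar b)(m_\mu-m(\bar b))\le0\qquad(b\in W_b). \tag{3}$$
Put $\ell=f(\cdot|b)/f(\cdot|\bar b)$, which is convex and satisfies $\ell'=(b-\bar b)\ell$. Integration by parts gives
$$\int\ell\,d\mu-1=-\int\ell'\Delta\,dx,\qquad m_\mu-m(\bar b)=-\int\Delta\,dx .$$
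If $x_0$ is finite, then $(\ell'-\ell'(x_0))\Delta\ge0$. Hence $\int\ell\,d\mu-1$ is at most $\ell(x_0)$ times the left side of (3). If $x_0$ is infinite, then $\Delta$ has a constant sign, and $\int\ell\,d\mu-1$ has the same sign as the left side of (3). In both cases it is nonpositive. **(End of Proof)**

### Proof of Theorem 3

**Proof:** The nonempty cells of an optimal parameter are intervals of positive probability. Take two consecutive ones, with parameters $(a,b)$ and $(a',b')$. Their union $I$ occupies the quantile levels from some $u$ to $v=u+q(I)$.

Suppose that $(u,v)$ contains none of $A_1,\dots,A_{K^*-1}$. Then Lemma 4 applies to the conditional law $\mu$ on $I$. Replace the two components by the single component $(a+a',\bar b)$. By (1), $L$ increases by at least
$$-q(I)\int\ln\frac{\max\{af(x|b),\,a'f(x|b')\}}{(a+a')f(x|\bar b)}\,d\mu
>-q(I)\ln\int\frac{af(x|b)+a'f(x|b')}{(a+a')f(x|\bar b)}\,d\mu\ge0 .$$
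The strict inequality uses Jensen's inequality and the fact that the maximum of two positive numbers is less than their sum. This contradicts optimality.

Pair the first cell with the second, the third with the fourth, and so on. The resulting intervals $(u,v)$ are disjoint, and each contains one of the $K^*-1$ cuts. There are therefore at most $K^*-1$ pairs and at most $2K^*-1$ cells. Theorem 2 gives the statement on $\bar K_n$. **(End of Proof)**

## Appendix B

This appendix proves Theorem 5. Densities are now taken with respect to Lebesgue measure. We write $\phi$ for the standard normal density in any dimension, and $Q$ for the one-dimensional upper tail. We use the standard bounds $\phi(z)/(z+1)\le Q(z)\le\phi(z)/z$ for $z>0$.

### The Cost Function

It is convenient to drop the normalizations. Let $q$ be a positive multiple of a Gaussian mixture, possibly restricted to a half-line when $M=1$. Let $g_k(x)=a_k\phi(x-b_k)$, with arbitrary $b_k\in R^M$ and $a_k\ge0$ not all zero. Define
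$$J(q;w)=\int q\ln\frac{q}{\max_kg_k}-\int q+\sum_ka_k .$$
Let $J_K(q)$ be the infimum over $K$ components, and put $J_0=\infty$. The cost is invariant under a common translation of $q$ and the $g_k$, and it is homogeneous under a common scaling.

Put $d(s,t)=s\ln(s/t)-s+t$, which satisfies
$$(\sqrt s-\sqrt t)^2\le d(s,t)\le(s-t)^2/t .$$
For every partition $(I_k)$,
$$J(q;w)\le\sum_k\Big\{\int_{I_k}d(q,g_k)+\int_{I_k^c}g_k\Big\}, \tag{4}$$
with equality for the cells of $w$. Every term on the right is nonnegative.

**Lemma 9.** *The infimum $J_K(q)$ is attained. At a minimizer, $a_k=\int_{I_k}q$, and $b_k$ is the mean of $q$ on $I_k$ whenever $a_k>0$. For $K\ge2$, the difference $J_{K-1}(q)-J_K(q)$ is continuous in $q$ with respect to the norm $\int(1+|x|^2)|q|$.*

**Proof:** For functions $\psi_1,\dots,\psi_K\ge0$ with sum one, put $\alpha_k=\int\psi_kq$, $m_k=\int x\psi_kq$ and
$$G(\psi)=\sum_k\Big\{\frac{|m_k|^2}{2\alpha_k}+\alpha_k\ln\alpha_k\Big\},$$
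where terms with $\alpha_k=0$ are zero. We have $\ln\max_kg_k=\max_\psi\sum_k\psi_k\ln g_k$. For fixed $\psi$, the best parameters are $a_k=\alpha_k$ and $b_k=m_k/\alpha_k$. This gives the conditions on a minimizer, and
$$J_K(q)=\int q\ln(q/\phi)-\sup_\psi G(\psi). \tag{5}$$

The attainable vectors $(\alpha_k,m_k)_k$ form a compact set, by weak-* compactness of the set of $\psi$. Moreover, $|m_k|^2/\alpha_k\le\int|x|^2\psi_kq$, which tends to zero uniformly as $\alpha_k\to0$. Hence $G$ is continuous on that compact set, and the supremum is attained. The same estimate shows that $G(\psi)$ is continuous in $q$, uniformly in $\psi$. **(End of Proof)**

When $q$ is a probability density, the minimizers of $J$ thus have total weight one. They are exactly the maximizers of $L$ with unrestricted means.

**Lemma 10.** *Suppose that the true means lie in an affine subspace $V$, and let $q^V$ be the marginal of $q$ on $V$. Then $J_K(q)=J_K(q^V)$. Every minimizer for $q$ has its positively weighted means in $V$ and is a minimizer for $q^V$.*

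**Proof:** Normalize $q$ and $w$. Use coordinates $x=(x',z)$ in which $V=\{z=0\}$, so that $z$ is standard normal and independent of $x'$. Write $b_k=(b_k',z_k)$, and put
$$\rho_k(z)=e^{z_k\cdot z-|z_k|^2/2},\qquad \rho=\sum_ka_k\rho_k .$$
Given $z$, the numbers $a_k\rho_k/\rho$ are admissible weights for the means $b_k'$. Therefore
$$J(q;w)\ge J_K(q^V)-E\ln\rho(z)\ge J_K(q^V)-\ln E\rho(z)=J_K(q^V).$$
Equality requires $\rho\equiv1$, which forces $z_k=0$ whenever $a_k>0$. For such $w$, the costs for $q$ and $q^V$ agree. **(End of Proof)**

**Lemma 11.** *Let $q$ be a positive multiple of a Gaussian mixture. If a minimizer for $J_K(q)$ has size less than $K$, then the convex hull of its positively weighted means contains all the true means.*

**Proof:** Put $\hat p=\max_kg_k$. Adding a component $g$ of weight $a$ changes the cost by
$$a-\int q\,(\ln g-\ln\hat p)_+ . \tag{6}$$
If a true mean lies outside the hull, there are a unit vector $\theta$ and $\epsilon>0$ such that $q(t\theta)/\hat p(t\theta)\ge ce^{\epsilon t}$ for large $t$.

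On the ball of radius $1/t$ about $t\theta$, both $q$ and $\hat p$ vary by bounded factors. Choose $g=C\hat p(t\theta)\phi(x-t\theta)$, with $C$ so large that $g\ge e\hat p$ on this ball. Then (6) is at most $C\hat p(t\theta)-ct^{-M}q(t\theta)$. This is negative for large $t$, a contradiction. **(End of Proof)**

### Construction on the Line

**Lemma 12.** *For each $m\ge1$, there is an $m$-component Gaussian mixture on $R$ with $J_{2m-1}<J_{2m-2}$. If $m\ge2$, it can be chosen so that also $J_{2m-2}<J_{2m-3}$.*

**Proof:** The case $m=1$ is trivial. Let $r$ be a mixture given by the lemma for $m$. By Lemma 9, we can fix $s$ so large that $r_s=r\,1_{(-\infty,s)}$ satisfies
$$J_{2m-1}(r_s)<J_{2m-2}(r_s). \tag{7}$$
For $\beta>s$, put
$$h(x)=\frac{\phi(x-\beta)}{\phi(s-\beta)}=e^{(\beta-s)(x-s)-(x-s)^2/2},\qquad q=r+h .$$
As $\beta\to\infty$, $h$ decreases to $0$ on $(-\infty,s)$ and increases to $\infty$ on $(s,\infty)$. We show that $J_K(q)<J_{K-1}(q)$ for $K=2m$ and $K=2m+1$ when $\beta$ is large. Normalizing $q$ then completes the induction.

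*Step 1: an upper bound on the cost.* In (4), use a minimizer for $J_{2m-1}(r_s)$ on $(-\infty,s)$, and the component $h$ on $[s,\infty)$. The latter contributes at most $\int_s^\infty r^2/h+\int_{-\infty}^sh$. Dominated convergence shows that this tends to zero and that the other terms tend to $J_{2m-1}(r_s)$. Hence
$$\limsup_{\beta\to\infty}J_{2m}(q)\le J_{2m-1}(r_s). \tag{8}$$

*Step 2: the cells to the left of $s$.* Fix $K\in\{2m,2m+1\}$. Suppose that, along a sequence $\beta\to\infty$, some minimizer for $J_K(q)$ has size less than $K$. Pass to a subsequence on which the number of cells is constant and their endpoints converge in $[-\infty,\infty]$. Call a cell *old* if its limit meets $(-\infty,s)$ in an interval of positive length.

An old cell $I_k$ eventually contains a fixed compact interval in $(-\infty,s)$ of positive length. On this interval $d(q,g_k)\ge c|\ln g_k|-C$, and the integral of $d(q,g_k)$ is bounded by (4) and (8). Since $\ln(g_k/\phi)$ is affine, its coefficients are bounded. We may therefore assume that $(a_k,b_k)$ converges in $(0,\infty)\times R$, and that $g_k\le B$ for a constant $B$.

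For $T>eB$, we have $d(q,g_k)\ge h\,\{\ln(T/B)-1\}$ on $\{h>T\}$. The Gaussian tail bound gives $\int_{\{h\le T\}}h=O(T/\beta)$. Letting first $\beta\to\infty$ and then $T\to\infty$, we obtain
$$\int_{I_k}h\to0\qquad\text{for every old cell.} \tag{9}$$
In particular, the limits of the old cells partition $(-\infty,s)$, up to endpoints, and the rightmost cell is not old.

If there are $N$ old cells, Fatou's lemma applied to (4) gives $\liminf J_K(q)\ge J_N(r_s)$. By (7) and (8), $N\ge2m-1$. The size is thus at least $2m$, which is a contradiction when $K=2m$.

*Step 3: the last cell.* For $K=2m+1$, the size must be exactly $2m$, and every cell but the last is old. Let $t$ be the left endpoint of the last cell, and let $(a,b)$ be its parameter. Then $t\to s$, and $\int_{-\infty}^th\to0$ by (9). Hence
$$h(t)\le(\beta-t+1)\int_{-\infty}^th=o(\beta).$$
By Lemma 9,
$$a(b-\beta)=\int_t^\infty(x-\beta)q=h(t)-\int_t^\infty(\beta-x)\,r=-\beta\int_s^\infty r+o(\beta)<0 .$$
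The other means are bounded. The true mean $\beta$ therefore exceeds every fitted mean, contrary to Lemma 11. **(End of Proof)**

### Construction in the Plane

**Lemma 13.** *Write $e(\alpha)=(\cos\alpha,\sin\alpha)$, and put*
$$q(x)=\phi(x)+\frac\varepsilon2\Big\{\phi\big(x-e(t^{-1/2})\big)+\phi\big(x-e(-t^{-1/2})\big)\Big\},\qquad\varepsilon=\sqrt{2\pi}\,t\,e^{1-t}.$$
*For each fixed $K\ge2$, we have $J_K(q)<J_{K-1}(q)$ for all large $t$.*

**Proof:** Take a minimizer for $J_{K-1}(q)$, and discard its components of weight zero. We will improve it by adding one component. All limits are as $t\to\infty$.

*Step 1: the central component.* We have
$$J_{K-1}(q)\le\int(q-\phi)^2/\phi=O(\varepsilon^2).$$
Give the index $0$ to a component of largest weight. Then $1/K\le a_0\le2$, and $b_0$ is bounded because $a_0|b_0|^2\le\int|x|^2q$.

For $k\ne0$, write $b_k-b_0=\tau_k\theta_k$ with $\tau_k>0$ and $|\theta_k|=1$. The set $\{g_k>g_0\}$ is a half-plane $\{\theta_k\cdot(x-b_0)>s_k\}$, where
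$$a_k/a_0=e^{\tau_k^2/2-\tau_ks_k}\ge e^{-s_k^2/2}. \tag{10}$$
This half-plane is disjoint from $I_0$. Thus (4) gives $a_0Q(s_k)=O(\varepsilon^2)$, and so $s_k\to\infty$.

It follows that $I_0$ contains the unit disc for large $t$. On this disc, $q=\phi\,(1+O(\varepsilon))$ and $\int(\sqrt q-\sqrt{g_0})^2=O(\varepsilon^2)$. The affine function $\ln(g_0/\phi)$ has bounded coefficients, so its $L^2$ norm on the disc is $O(\varepsilon)$. Hence $a_0=1+O(\varepsilon)$ and $b_0=O(\varepsilon)$.

Translate by $b_0$ and divide by $a_0$, so that $g_0=\phi$. This moves the true means by $O(\varepsilon)$ and multiplies the true weights by $1+O(\varepsilon)$. Since $\varepsilon t\to0$, these changes are absorbed in the error terms below.

*Step 2: the other cells are at distance at least $t-o(1)$.* Define
$$T(\theta,s)=e^{s^2/2}\int_{\theta\cdot x\ge s}q .$$
Since $I_k\subset\{\theta_k\cdot x\ge s_k\}$, Lemma 9 and (10) give $T(\theta_k,s_k)\ge1$.

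If $s\to\infty$ with $s\le t-1$, the tail bound gives, uniformly in $\theta$,
$$T(\theta,s)\le o(1)+(1+o(1))\frac ts\,e^{s-t+1/2}\le e^{-1/2}+o(1).$$
Hence $s_k>t-1$ for large $t$.

Now let $|z|\le1$ and $|y|\le\pi\sqrt t$, and put $\mu_\pm=\cos((y\mp1)/\sqrt t)$. Uniformly in $y$ and $z$,
$$\begin{aligned}T\big(e(y/\sqrt t),\,t+z\big)&=\frac12\sum_\pm\exp\Big\{1-t+(t+z)\mu_\pm-\frac{\mu_\pm^2}{2}\Big\}+o(1)\\&=e^{z-y^2/2}\cosh y+o(1).\end{aligned} \tag{11}$$
For bounded $y$, the second equality follows by expanding the cosine. If $|y|\to\infty$, both expressions tend to zero. Since $\cosh y\le e^{y^2/2}$, we conclude that
$$s_k\ge t-o(1)\qquad(k\ne0). \tag{12}$$

*Step 3: a profitable direction.* Write $\theta_k=e(y_k/\sqrt t)$ with $|y_k|\le\pi\sqrt t$. The intervals $(y/4,7y/4)$ for $y\in\{1,8^{-1},\dots,8^{-K}\}$ are disjoint. One of these values of $y$ therefore satisfies $|y_k-y|\ge3y/4$ for every $k\neq0$. The list of values is finite, so the estimates below are uniform in the choice.

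Put $\theta=e(y/\sqrt t)$ and $s=t+y^2/4$, and consider the rectangle
$$\mathcal R=\{x:\ s\le\theta\cdot x\le s+t^{-1/2},\ |\theta^\perp\cdot x|\le t^{1/4}\}.$$
For $x\in\mathcal R$, we have $|x|=s+o(1)$, and the angle between $x$ and $\theta$ is $O(t^{-3/4})$. By (12), for large $t$,
$$\theta_k\cdot x\le|x|\cos\frac{3y/4-o(1)}{\sqrt t}=t+\frac{y^2}4-\frac{9y^2}{32}+o(1)<s_k .$$
Thus $\max_kg_k=\phi$ on $\mathcal R$.

Add the component $g=e^{-s^2/2}\phi(x-s\theta)$, for which $\ln(g/\phi)=s(\theta\cdot x-s)$. By (6), the cost decreases by at least
$$\int_{\mathcal R}s(\theta\cdot x-s)\,q-e^{-s^2/2}.$$
For any bounded mean $b$, with $\mu=\theta\cdot b$,
$$\int_{\mathcal R}s(\theta\cdot x-s)\phi(x-b)\,dx\sim s\int_0^{t^{-1/2}}u\,\phi(s-\mu+u)\,du\sim\frac{\phi(s-\mu)}{s}\sim Q(s-\mu).$$
Summing over the three true components and using (11), the decrease is at least
$$e^{-s^2/2}\big\{e^{-y^2/4}\cosh y-1+o(1)\big\}.$$
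This is positive for large $t$, because $\ln\cosh y\ge y^2/2-y^4/12>y^2/4$ for $0<y\le1$. **(End of Proof)**

### Proof of Theorem 5

**Proof:** Since $W_b$ is wide, every optimal parameter is a minimizer for $J_K(q)$.

(i) If the true means are collinear, Lemma 10 makes it a minimizer of a one-dimensional problem. It is then optimal for any compact interval containing its means, so Theorem 3 bounds its size by $2K^*-1$. Collinearity is automatic when $M=1$ or $K^*\le2$. In the remaining case, the bound $K$ is trivial. Theorem 2 transfers these bounds to $\bar K_n$.

(ii) The case $\kappa=1$ is trivial, so let $\kappa\ge2$. If $M=1$ or $K^*\le2$, apply Lemma 12 with $m=\lceil(\kappa+1)/2\rceil\le K^*$. Otherwise apply Lemma 13. After embedding in $R^M$ by Lemma 10, we have a mixture with at most $K^*$ components and $J_\kappa<J_{\kappa-1}$.

Split one component into nearby ones, if necessary, to obtain exactly $K^*$ distinct components. By Lemma 9, the strict inequality persists, and it holds on an open set of true parameters. On this set, every minimizer for $J_K$ has size at least $\kappa$. Theorem 2 and part (i) complete the proof. **(End of Proof)**

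## Appendix C

### Proof of Corollary 6

**Proof:** Take the Gaussian mixture of Lemma 12 with $m=K^*$. Choose $W_b=[-B,B]$ to contain its true means and the means of a minimizer for $J_{2K^*-1}$.

For a binomial count $x$ with $T$ trials, put $u=(2x-T)/\sqrt T$. Relative to the symmetric binomial law, the family has the densities
$$\exp\{bu-T\ln\cosh(b/\sqrt T)\}.$$
Use the same $a_j^*$ and $b_j^*$ as in the Gaussian mixture. As $T\to\infty$, $T\ln\cosh(b/\sqrt T)\to b^2/2$ uniformly on compact sets. The moment generating function of $u$ therefore converges to that of the Gaussian mixture, and the law of $u$ converges in the Wasserstein distance of order one.

The integrand of $L$ is $B$-Lipschitz in $u$. Hence $L$ converges to its Gaussian version, uniformly in $w$. For large $T$, some parameter of size $2K^*-1$ is thus strictly better than all parameters of smaller size. Theorems 2 and 3 give the result. **(End of Proof)**

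### Proof of Example 7

**Proof:** By Theorems 2 and 3, it suffices to exclude minimizers of size at most two. By Lemma 11, such a minimizer has two means, $b_1\le-1$ and $b_2\ge1$. By symmetry, assume that its cells meet at $t\ge0$. Put
$$p=\int_t^\infty q=\frac12-\epsilon,\qquad m=\int_t^\infty xq,$$
so that $b_1=-m/(1-p)$.

We have $q\le\phi(1)<1/4$ and $\int_0^\infty xq=\phi(1)+\frac12-Q(1)<0.5834$. The interval $[0,t]$ has mass $\epsilon$, so it contributes at least $2\epsilon^2$ to the latter integral. Hence
$$m\le0.5834-2\epsilon^2 .$$
The condition $b_1\le-1$ gives $\frac12+\epsilon\le m$, and so $\epsilon<0.1$.

Let $H$ be the binary entropy. Comparison with a single cell in (5) requires
$$\frac{m^2}{2p(1-p)}\ge H(p)\ge4(\ln2)\,p(1-p),$$
where the last step is a standard inequality. Thus
$$m\ge\sqrt{8\ln2}\,\Big(\frac14-\epsilon^2\Big)\ge0.5887-2.36\epsilon^2 .$$
The two bounds on $m$ imply $0.0053\le0.36\epsilon^2<0.0036$, a contradiction. **(End of Proof)**

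### Proof of Theorem 8

**Proof:** We use the existence theorem of [7]. For a source with finite second moment, the sum of half the mean squared error and the output entropy attains its minimum over quantizers with countably many codewords. By (5), $J_K(q)$ differs by a constant from the minimum of this sum over quantizers with at most $K$ codewords. It therefore suffices to show that a minimizing countable quantizer is finite.

Let its cells $I_k$ have probabilities $a_k>0$ and codewords $b_k$. By optimality, $b_k$ is the mean of $q$ on $I_k$, and $g_k\ge g_j$ almost everywhere on $I_k$. Averaging the affine function $\ln(g_k/g_j)$ over $I_k$ gives
$$\ln a_k\ge\ln a_j-|b_k-b_j|^2/2. \tag{13}$$
Since $\sum_ka_k=1$, every ball contains only finitely many codewords. If there are infinitely many in total, then $|b_k|\to\infty$ and $b_k/|b_k|\to\theta$ along a subsequence.

Put $B=\max_j|b_j^*|$. Jensen's inequality gives, for every $\lambda\in R^M$,
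$$a_ke^{\lambda\cdot b_k}\le Ee^{\lambda\cdot x}\le e^{|\lambda|^2/2+B|\lambda|}.$$
Hence $\ln a_k\le-(|b_k|-B)^2/2$ whenever $|b_k|>B$. Combine this with (13), divide by $|b_k|$, and pass to the limit along the subsequence with $j$ fixed. We obtain $\theta\cdot b_j\le B$ for every $j$. But $\theta\cdot b_j\to\infty$ along the same subsequence, a contradiction. **(End of Proof)**
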